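# Counterfactual Sampling at the Efficiency Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samples from a counterfactual distribution are useful because any method designed for i.i.d. data can be run on them. This is justified when their joint law is close in total variation to that of an i.i.d. sample. We determine how many such samples $n$ observations can produce when the covariate distributions, their density ratio $g$ and the outcome model are all unknown. If the outcome densities on $[0,1]^d$ have smoothness $s>d/2$, the answer is asymptotically $n/\mathsf D$. Here $\mathsf D$ is the largest ratio, over test functions, of the semiparametric efficiency bound to the counterfactual variance. This number is proportional to $n$ even for unbounded $g$, and it can exceed by any factor the yield of rejection sampling with $g$ known. If $s\le d/2$, no method beats that yield, $n/\|g\|_\infty$. Our sampler performs rejection sampling with acceptance "probabilities" that may be negative or larger than one. We prove that, after smoothing, the resulting signed law has negligible negative mass below a local effective sample size.

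## 1 Introduction

An analyst who studies a new policy would like a sample of the outcomes that the policy would produce. With such a sample she could estimate quantiles, fit densities or run tests by standard methods. What she has instead is $n$ covariate–outcome pairs from a source population and $n$ covariates from a target population.

Muandet et al. (2021) estimated the counterfactual distribution $Q$ through its kernel mean, the *counterfactual mean embedding* (CME). They proposed to turn the estimate into unweighted points and to pass these points to ordinary statistical procedures. They left open both the validity of this step and the general problem of counterfactual sample generation (their Sections 5.2 and 8).

For *every* procedure to behave as it would on real data, the $m$ generated points must be close to $Q^{\otimes m}$ in total variation. We ask how large $m$ can be. There are three obstacles.

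**Estimation error.** Even an efficient estimator of $Q$ has error of order $n^{-1/2}$, and a sample of size proportional to $n$ can detect this. The estimation error must therefore become part of the sampling noise of the output.

**Large weights.** Rejection sampling keeps a fraction $1/\|g\|_\infty$ of the data. This fraction is zero for a shift between two Gaussians, although means can still be estimated at the rate $n^{-1/2}$.

**Negative weights.** The weights of a CME estimate can be negative, and so can higher-order smoothing kernels. Neither can be used directly as probabilities.

Our contributions are as follows.

1. We find the *sampling capacity*, that is, the largest attainable limit of $m/n$ (Corollary 5). It equals
$$
\frac1{\mathsf D}\quad\text{if } s>d/2,\qquad\qquad \frac1{\|g\|_\infty}\quad\text{if } s\le d/2 .
$$
To attain the second value we also assume $\inf g>0$. Above the threshold, the efficiency bound for estimating means is thus the only obstruction to simulating a whole i.i.d. sample.

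2. We introduce *signed rejection sampling* and prove the positivity theorem that makes it possible (Theorem 2).

3. We construct a sampler that approaches capacity without knowing $g$, the covariate distributions or the outcome model (Theorem 3). It requires that the smoothness exponents of $g$ and of the outcome model, as functions of the covariates, satisfy $\alpha+\beta>1/2$.

Section 2 sets up the problem and Section 3 describes the sampler. Section 4 states the main results, and Section 5 gives applications. All proofs are in the appendices.

### 1.1 Related Work

**Resampling under a distribution shift.** The closest work is Thams et al. (2023), who resample the data and then apply an arbitrary test. They allow $m=o(\sqrt n)$ for known or accurately estimated weights with a finite second moment. For known bounded weights they use rejection sampling, which is also used for prediction sets (Park et al., 2022; Qiu et al., 2023). We assume smoothness, which they do not. In return we obtain $m$ proportional to $n$, with the optimal constant, for unknown and unbounded weights.

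**Counterfactual estimation and generation.** The variance bound below is of the type found by Hahn (1998). Doubly robust inference for CMEs is developed by Martinez-Taboada et al. (2023) and Luedtke and Chung (2024). Luedtke and Fukumizu (2025) bound the divergence between $Q$ and a fitted generative model. Such bounds do not control the joint law of order $n$ draws. Our condition $\alpha+\beta>1/2$ corresponds to the root-$n$ threshold of Robins et al. (2009) and Liu et al. (2017).

**Comparison of experiments.** Our error criterion is Le Cam's deficiency, which is also used in sample amplification (Axelrod et al., 2024). For regular finite-dimensional models, conversion rates given by information matrices follow from Le Cam's theory (Le Cam, 1986). The threshold $d/2$ is familiar from asymptotic equivalence (Nussbaum, 1996; Brown and Zhang, 1998; Reiß, 2008). Lou et al. (2024) build reductions between parametric models from the positive part of a signed kernel, and we use the same device. Our Gaussian integral formula comes from Bargmann (1961). Related formulas are used for permutation mixtures by Han and Niles-Weed (2024).

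## 2 Preliminaries

### 2.1 Counterfactual Distributions and Samplers

Let $\mathcal X$ be a measurable space and let $\mathcal Y=[0,1]^d$. We observe i.i.d. triples $(X_i,Y_i,X_i')_{i\le n}$. Here $X_i\sim P_0$, the outcome $Y_i$ has conditional density $p(\cdot|X_i)$, and $X_i'\sim P_1$ is independent of $(X_i,Y_i)$. Write $P=(P_0,P_1,p)$ and $g=dP_1/dP_0$. Norms of $g$ are taken under $P_0$.

The counterfactual distribution $Q$ has density
$$
q(y)=\int p(y|x)\,dP_1(x).
$$
Under conditional exogeneity, $Q$ is the law of the untreated potential outcome in the treated population (Muandet et al., 2021, Section 3.2).

A *sampler* is a randomized map from the data to $(\tilde Y_1,\dots,\tilde Y_m)\in\mathcal Y^m$. Its error is
$$
\operatorname{err}(P)=\operatorname{TV}\big(\operatorname{Law}_P(\tilde Y_1,\dots,\tilde Y_m),\,Q^{\otimes m}\big),
$$
where the law includes the randomness of the data.

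### 2.2 Kernels and Smoothness

Let $k$ be a measurable kernel on $\mathcal X$ with $k(x,x)\le1$ and separable RKHS $\mathscr H$. Let $TF=\int k(\cdot,x)F(x)\,dP_0(x)$. For $F$ with values in a separable Hilbert space $\mathcal G$, define
$$
a_\lambda(F)^2=\min_{U\in\mathscr H\otimes\mathcal G}\Big\{\int\|F-U\|^2dP_0+\lambda\|U\|^2\Big\}=\lambda\big\langle F,(T+\lambda)^{-1}F\big\rangle_{L_2(P_0;\mathcal G)} .
$$
This is a norm, and it is bounded by the $L_2(P_0)$ norm. A bounded linear map applied to the values of $F$ increases it by at most a factor equal to the operator norm.

Let $\mathbf p$ denote the map $x\mapsto p(\cdot|x)\in L_2(\mathcal Y)$. Let $C^s$ be the Hölder space defined with $\lceil s\rceil-1$ derivatives.

**Assumption 1.** Fix $s>0$, constants $R,R_2,R_3,\dots$, and $\alpha,\beta\in(0,1/2)$ with $\alpha+\beta>1/2$. The class $\mathcal P_n$ consists of all $P$ such that:

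- **(i)** $\|g\|_j\le R_j$ for every integer $j\ge2$;
- **(ii)** $1/R\le p\le R$, and $\|p(\cdot|x)\|_{C^s}\le R$ for every $x$;
- **(iii)** $a_\lambda(g)\le R\lambda^\alpha$ and $a_\lambda(\mathbf p)\le R\lambda^\beta$ for every $\lambda\ge1/n$.

**Remark.**

- Condition (i) allows $g$ to vanish and to be unbounded. It holds for a mean shift between Gaussians.
- Condition (iii) follows from the source conditions $g=T^\alpha g_0$ and $\mathbf p=T^\beta\mathbf p_0$, where $g_0$ and $\mathbf p_0$ have $L_2$ norm at most $R$. The first is Assumption 3 of Muandet et al. (2021). The second strengthens their Assumption 4 from conditional mean embeddings to conditional densities.
- Exponents of $1/2$ or more can be lowered. Neither function has to belong to the RKHS.

### 2.3 The Design Effect

For $f\in L_2(Q)$, let $\mu_f(x)=\int f(y)p(y|x)\,dy$. The nonparametric efficiency bound for estimating $\int f\,dQ$ is
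$$
V(f)=\int g(x)^2\operatorname{Var}(f(Y)\mid X=x)\,dP_0(x)+\operatorname{Var}_{P_1}(\mu_f).
$$
We define the worst-case *design effect* and its local version by
$$
\mathsf D=\mathsf D(P)=\sup_{f\ \text{nonconstant}}\frac{V(f)}{\operatorname{Var}_Q(f)},\qquad \omega(y)=\frac{1}{q(y)}\int g(x)^2p(y|x)\,dP_0(x).
$$
Thus $m\le n/\mathsf D$ says that an efficient estimate of every mean is at least as accurate as the average of $m$ true draws from $Q$.

**Lemma 1.** *Under Assumption 1,*
$$
1\le\|g\|_2^2\le\|\omega\|_\infty\le\mathsf D\le\min\{\|g\|_\infty,\ 1+R^2\|g\|_2^2\}.
$$
*If $Y$ is independent of $X$, then $\mathsf D=\|g\|_2^2$.*

In the last case, $n/\mathsf D$ is the effective sample size of Kish (1965).

## 3 Signed Rejection Sampling

### 3.1 Signed Point Processes

A *configuration* is a finite multiset of points. Finite complex measures on configurations form a Banach algebra. The product $*$ is superposition, the unit is $\delta_\emptyset$, and $\|\cdot\|$ is the total variation norm.

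For a finite complex measure $\sigma$ on $\mathcal Y$, viewed as a measure on one-point configurations, put
$$
\operatorname{Ber}(\sigma)=(1-\sigma(\mathcal Y))\,\delta_\emptyset+\sigma,\qquad \operatorname{Poi}(\sigma)=\exp_*\big(\operatorname{Ber}(\sigma)-\delta_\emptyset\big).
$$
For positive $\rho$, the measure $\operatorname{Poi}(\rho)$ is the law of the Poisson process with intensity $\rho$, and
$$
\frac{d\operatorname{Poi}((1+\psi)\rho)}{d\operatorname{Poi}(\rho)}(\pi)=e^{-\int\psi\,d\rho}\prod_{y\in\pi}(1+\psi(y)).\tag{1}
$$

Let $(\sigma_i,\vartheta_i)$ be i.i.d., with $\vartheta_i$ real and $\|\sigma_i\|$ bounded. Let $N$ be an independent Poisson variable with mean $n_1$. Summing the exponential series gives
$$
\mathbb E\Big[e^{\mathrm i\sum_{i\le N}\vartheta_i}\mathop{*}_{i\le N}\operatorname{Ber}(\sigma_i)\Big]=\mathbb E\big[e^{\mathrm i\sum_{i\le N}\vartheta_i}\big]\operatorname{Poi}\big(n_1\mathbb E[e^{\mathrm i\vartheta_1}\sigma_1]\big).\tag{2}
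$$

With $\vartheta_i=0$ and $\sigma_i=h_i\delta_{Y_i}$, this identity explains why rejection sampling works. It does not need $h_i\in[0,1]$. That restriction serves only to make the product a probability measure. The next theorem replaces it by a variance condition.

**Theorem 2 (Positivity).** *Let $\rho$ be a finite positive measure. Let $u$ be an $\mathbb R^r$-valued function with $\int uu^\top d\rho=I$ and $|u|\le\eta$. Let $(v_i)$ be a Poisson number of i.i.d. vectors in $\mathbb R^r$ with $|v_i|\le\eta$, and put $\sigma_i=\langle v_i,u\rangle\rho$. Suppose that, for some $\theta\in(0,1)$,*
$$
\mathbb E\sum_i\sigma_i=\rho,\qquad \mathbb E\sum_iv_iv_i^\top\preceq(1-\theta)I .
$$
*Then the negative part of $\Lambda=\mathop{*}_i\operatorname{Ber}(\sigma_i)$ satisfies*
$$
\mathbb E\|\Lambda^-\|\le C\exp\{-1/(C\eta)\},
$$
*where $C$ depends only on $r$ and $\theta$.*

**Remark.** On a one-point space, $\Lambda$ is the coefficient sequence of $\prod_i(1-h_i+h_iz)$. Its formal variance is $\sum_ih_i(1-h_i)$. For $h_i=mw_i/\sum_jw_j$, this variance is positive exactly when $m<(\sum_iw_i)^2/\sum_iw_i^2$. The theorem shows that a positive variance is enough to remove almost all of the negative mass.

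### 3.2 Estimating the Weights

Fix a rate $c\in(0,1)$ and a margin $\varepsilon\in(0,1)$. Choose $\delta>0$ so small that
$$
(1-3\delta)(\alpha+\beta)>\tfrac12,\qquad(1-3\delta)\beta>\delta,\qquad\text{and}\quad(1-3\delta)s>\tfrac d2\ \text{ if }s>\tfrac d2 .\tag{3}
$$
Set
$$
m=\lfloor cn\rfloor,\quad n_0=\lfloor\varepsilon n/8\rfloor,\quad n_1=\lfloor(1-\varepsilon/4)n\rfloor,\quad\tau=\frac{c}{1-\varepsilon/2},\quad M=n^\delta,\quad\gamma=M^{-3}.
$$

The sampler uses a clipping map and a smoothing operator $L$.

- In the *smooth case* $s>d/2$, we clip to $[-1,M+1]$. We divide $\mathcal Y$ into $J\asymp n/M^3$ equal dyadic cubes, called *fine cubes*. The operator $L$ is the orthogonal projection in $L_2(\mathcal Y)$ onto piecewise polynomials of degree less than $s$. Its kernel $L(y',dy)$ is signed.
- In the *rough case* $s\le d/2$, we clip to $[0,1/\tau]$, and $L$ is the identity.

Starting from $w_1=0$, define
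$$
W_t=\operatorname{clip}(w_t(X_t)),\qquad w_{t+1}=w_t+\gamma\{k(\cdot,X_t')-W_t\,k(\cdot,X_t)\}.\tag{4}
$$
A run of length $n'$ returns the weights $W_t$ and the function $\hat g=\frac1{n'}\sum_{t\le n'}\operatorname{clip}\circ w_t$. This is a clipped stochastic gradient method for the least-squares density ratio objective (Kanamori et al., 2012). The weighted sample $(W_t/n',Y_t)$ is an online counterpart of the CME estimate.

### 3.3 The Sampler

Fix an accuracy $\xi\in(0,1)$. Let $\mathcal E_0$ be a dyadic grid of side $h$, where $h^{s\wedge1}\le\xi$, and put $\Delta=\xi^2h^d$. Let $\mathcal E_1$ be a finer dyadic grid on whose cubes $\omega$ oscillates by at most $\Delta$. By Assumption 1, the Hölder modulus of $\omega$ is uniformly bounded. Both grids can therefore be chosen independently of $n$ and $P$.

**Algorithm 1.**

1. **Pilot.** Run (4) on $n_0$ triples to obtain $\hat g$. On each $E\in\mathcal E_1$, set
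$$
\hat\omega=\sum_tW_t^2\,1_E(Y_t)\Big/\sum_tW_t\,1_E(Y_t).
$$
Merge the cubes of $\mathcal E_1$ that lie in the same cube of $\mathcal E_0$ and have the same value of $\lfloor\hat\omega/\Delta\rfloor$. Call the resulting *cells* $B_1,\dots,B_K$, and let $\mathbf b=(1_{B_1},\dots,1_{B_{K-1}})$. Estimate $\mu_{\mathbf b}$ by kernel ridge regression with regularization $n^{-1/4}$, clipped to $[0,1]$, and call the estimate $\hat\mu$. Relabel the remaining triples $1,2,\dots$

2. **Signed rejection.** Draw $N\sim\text{Poisson}(n_1)$ and put $\sigma_i=\tau\hat g(X_i)L(Y_i,\cdot)$ for $i\le N$. In the rough case, draw a configuration $\Pi$ from the probability measure $\mathop{*}_i\operatorname{Ber}(\sigma_i)$. In the smooth case, draw $\Pi$ independently on each fine cube $E$, from the normalized positive part of $\Lambda_E=\mathop{*}_{i:Y_i\in E}\operatorname{Ber}(\sigma_i)$.

3. **Cell counts.** Run (4) afresh on triples $1,\dots,n_1$, and put $\hat{\mathbf q}=n_1^{-1}\sum_tW_t\mathbf b(Y_t)$. Let $\hat V$ be the sample covariance of $\hat g(X_t)\{\mathbf b(Y_t)-\hat\mu(X_t)\}+\hat\mu(X_t')$. Draw
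$$
G\sim\mathcal N\big(m\hat{\mathbf q},\ m(\operatorname{diag}\hat{\mathbf q}-\hat{\mathbf q}\hat{\mathbf q}^\top)-m^2\hat V/n_1\big).
$$
Round $G$ to integers $m_1,\dots,m_{K-1}$, and let $m_K=m-\sum_{j<K}m_j$.

4. **Output.** For each $j$, choose $m_j$ points of $\Pi$ in $B_j$ uniformly without replacement. Return all chosen points in random order.

If a step is infeasible, the algorithm returns an arbitrary fixed output.

Step 2 produces a nearly Poisson sample whose intensity still carries the pilot error. Steps 3 and 4 remove that error between cells, and it is small within cells. The cells follow the level sets of $\omega$ so that the new counts are nearly independent of the positions within cells. This choice imitates the proof of the Weyl–von Neumann theorem.

## 4 Capacity Analysis

### 4.1 Achievability

**Theorem 3 (Achievability).** *Fix $c,\varepsilon\in(0,1)$ and $b>0$, and let $m=\lfloor cn\rfloor$. If $\xi=\xi_n\to0$ slowly enough, then Algorithm 1 has the following properties.*

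*(a) If $s>d/2$, then*
$$
\sup\{\operatorname{err}(P):P\in\mathcal P_n,\ c\,\mathsf D(P)\le1-\varepsilon\}\to0 .
$$

*(b) If $s\le d/2$, then*
$$
\sup\{\operatorname{err}(P):P\in\mathcal P_n,\ b\le g\le(1-\varepsilon)/c\}\to0 .
$$

### 4.2 Optimality

Call $P$ *interior* if it satisfies Assumption 1 for every $n$ with $R,R_2,R_3,\dots$ halved. Let $\mathcal U_n(P)$ be the set of $P'\in\mathcal P_n$ that have the same $P_0$ and satisfy
$$
|g'-g|\le g\,n^{-1/2}\log n,\qquad|p'-p|\le n^{-1/2}\log n .
$$
The lower bounds hold on these shrinking neighborhoods, even for samplers that know the center $P$.

**Theorem 4 (Converse).** *Let $P$ be interior, let $c>0$, and let $m=\lfloor cn\rfloor$. Suppose that either*

*(a) $c\,\mathsf D(P)>1$, or*

*(b) $s\le d/2$ and $c\|g\|_\infty>1$.*

*Then every sequence of samplers satisfies $\liminf_n\sup_{P'\in\mathcal U_n(P)}\operatorname{err}(P')>0$. In case (b), this holds even when both covariate distributions are known exactly.*

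Define the *sampling capacity* $\mathsf c(P)$ as the supremum of all $c\ge0$ for which some samplers with $m=\lfloor cn\rfloor$ have error tending to zero uniformly on $\mathcal U_n(P)$.

**Corollary 5 (Sampling capacity).** *Let $P$ be interior. If $s>d/2$, then*
$$
\mathsf c(P)=\frac1{\mathsf D(P)}=\inf_f\frac{\operatorname{Var}_Q(f)}{V(f)}>0 .
$$
*If $s\le d/2$, then $\mathsf c(P)\le1/\|g\|_\infty$, with equality when $g$ is unbounded or $\inf g>0$.*

**Remark.**

- For unbounded $g$, the capacity jumps from zero to a positive constant as $s$ passes $d/2$.
- The jump can also be large for bounded $g$. Take two strata with $P_0=(0.99,0.01)$ and $P_1=(0.9,0.1)$. Rejection sampling yields $0.1n$ points. If the outcome depends weakly on the stratum, then $\mathsf D$ is close to $\|g\|_2^2=20/11$, and about $0.55n$ points can be generated.

## 5 Applications to Sampling and Testing

### 5.1 Inference with Generated Samples

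Under Theorem 3, any procedure can be applied to the generated points, together with side data independent of the sampler's input. The law of its result is within $o(1)$ in total variation of its law under true draws from $Q$. This holds uniformly over procedures.

In particular, a two-sample test against held-out factual outcomes keeps both its level and its power. This gives a valid version of the proposal of Muandet et al. (2021, Section 5.2).

The sample size matters. If $P_1\ne P_0$, then $\mathsf D\ge\|g\|_2^2>1$. By Theorem 4, no algorithm, herding included, can provide this guarantee for the natural choice $m=n$.

### 5.2 Known Weights

In off-policy evaluation and importance sampling, $g$ is often known.

**Corollary 6.** *Suppose that $g$ is known, that $s>d/2$, and that Assumption 1(i) and (ii) hold. If $c\|\omega\|_\infty<1$, then $\lfloor cn\rfloor$ points can be generated from $(X_i,Y_i)_{i\le n}$ with error tending to zero.*

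Here $\omega(y)=\mathbb E[g(X)^2\mid Y=y]/\mathbb E[g(X)\mid Y=y]$. A local version of Kish's effective sample size is therefore a number of i.i.d. points that can actually be produced.

## 6 Discussion

For outcome smoothness above $d/2$, observational data can reproduce any counterfactual sample whose averages are less accurate, by a fixed margin, than efficient estimates. At or below $d/2$, rejection sampling cannot be improved.

The results are asymptotic, and we have not analyzed the running time or finite-sample behavior of Algorithm 1. We do not settle the case where $c$ equals the capacity. Nor do we show that $\alpha+\beta>1/2$, the moment conditions, or the lower bound on $g$ in Theorem 3(b) are necessary. The guarantees concern the marginal law of the output, which is not independent of the input data.

## Appendix A. Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

We have $\int g\,dP_0=1$ and $\int\omega\,dQ=\|g\|_2^2$. This gives the first two inequalities. Next,
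$$
V(f)=\int f^2\omega\,dQ-\int g^2\mu_f^2\,dP_0+\operatorname{Var}_{P_1}(\mu_f).
$$
Take $f=1_E/\sqrt{Q(E)}$ for cubes $E$ shrinking to $y$. Then $\mu_f\to0$ uniformly, $\operatorname{Var}_Qf\to1$ and $V(f)\to\omega(y)$. Hence $\|\omega\|_\infty\le\mathsf D$.

Applied to centered $f$, the same formula gives $\mathsf D\le\|\omega\|_\infty+1\le R^2\|g\|_2^2+1$. Finally,
$$
V(f)=\int g\operatorname{Var}(f(Y)\mid X=x)\,dP_1+\operatorname{Var}_{P_1}(\mu_f).
$$
The law of total variance and $\|g\|_\infty\ge1$ give $\mathsf D\le\|g\|_\infty$. The independent case is immediate. ∎

### A.2 Proof of Theorem 2

Let $z$ have density $\pi^{-r}e^{-|z|^2}$ on $\mathbb C^r$, and extend $\langle\cdot,\cdot\rangle$ bilinearly. Then
$$
\mathbb E_z\,e^{\langle a,z\rangle+\langle a',\bar z\rangle}=e^{\langle a,a'\rangle}.\tag{5}
$$
Let $F$ and $G$ be polynomials times exponentials of linear forms. For fixed vectors $a,z_0,z_1$,
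$$
\mathbb E_z[e^{\langle a,z\rangle}G(\bar z)]=G(a),\tag{6}
$$
$$
\mathbb E_z[F(z)G(\bar z)]=e^{-\langle z_0,z_1\rangle}\,\mathbb E_z\big[F(z+z_0)e^{-\langle z_1,z\rangle}\,G(\bar z+z_1)e^{-\langle z_0,\bar z\rangle}\big].\tag{7}
$$
Both identities follow from (5) for exponentials, and then by differentiation in general.

**An integral formula.** Put $\bar v=\mathbb E\sum_iv_i$ and $\Sigma=\mathbb E\sum_iv_iv_i^\top$. The mean condition says that $\langle\bar v,u\rangle=1$ $\rho$-almost everywhere. Hence $\int u\,d\rho=\bar v$.

Let $\{y_j\}\sim\operatorname{Poi}(\rho)$ be independent of $(v_i)$, and write $u_j=u(y_j)$. Define
$$
F_v(z)=e^{-\langle\bar v,z\rangle}\prod_i(1+\langle v_i,z\rangle),\qquad F_u(z)=e^{-\langle\bar v,z\rangle}\prod_j(1+\langle u_j,z\rangle).
$$
By the definition of $\operatorname{Poi}$,
$$
\Lambda=\prod_i(1+\langle v_i,\nabla_a\rangle)\operatorname{Poi}(\langle a,u\rangle\rho)\big|_{a=0}.
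$$
By (1), the measure $\operatorname{Poi}(\langle a,u\rangle\rho)$ has density $F_u(a-\bar v)$ with respect to $\operatorname{Poi}(\rho)$. By (6), the density of $\Lambda$ is therefore the real number
$$
\ell=\mathbb E_z[F_v(z)F_u(\bar z)].
$$

**A second moment.** The generating functional of a Poisson process gives
$$
\mathbb E[F_u(a)F_u(a')]=e^{\langle a,a'\rangle},\qquad\mathbb E|F_v(a)|^2=e^{\langle a,\Sigma\bar a\rangle}.
$$
Compare the first identity with (5), and apply the differential operator above in both variables at $a=a'=-\bar v$. This gives $\mathbb E[\ell^2\mid(v_i)]=\mathbb E_z|F_v(z)|^2$. Hence $\mathbb E\ell^2=\det(I-\Sigma)^{-1}\le\theta^{-r}$, and
$$
\mathbb E\|\Lambda^-\|=\mathbb E\,\ell^-\le\theta^{-r/2}\,\mathbb P(\ell\le0)^{1/2}.\tag{8}
$$

**A deterministic claim.** Put
$$
b_v=\sum_iv_i-\bar v,\quad b_u=\sum_ju_j-\bar v,\quad\Sigma_v=\sum_iv_iv_i^\top,\quad\Sigma_u=\sum_ju_ju_j^\top .
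$$
We claim that there is $c_0=c_0(r,\theta)\in(0,1)$ such that $\ell>0$ whenever, for some $H\ge1$,
$$
|b_u|,|b_v|\le H,\qquad\|\Sigma_u\|+\|\Sigma_v\|\le2-\theta/2,\qquad\eta H^2\le c_0 .\tag{9}
$$

Suppose not. Then there is a sequence of such arrays with $\eta H^2\to0$ and $\ell\le0$. Passing to a subsequence, assume that $\Sigma_u\to S_u$ and $\Sigma_v\to S_v$.

Since $\|\Sigma_u\|\|\Sigma_v\|\le(1-\theta/4)^2$, the equations
$$
z_1=b_v-\Sigma_vz_0,\qquad z_0=b_u-\Sigma_uz_1
$$
have a real solution with $|z_0|,|z_1|\le CH$. In particular $\max_i|\langle v_i,z_0\rangle|\to0$, so $F_v(z_0)>0$ eventually. With $\tilde v_i=v_i/(1+\langle v_i,z_0\rangle)$,
$$
\frac{F_v(z+z_0)e^{-\langle z_1,z\rangle}}{F_v(z_0)}=e^{\langle\tilde b,z\rangle}\prod_i(1+\langle\tilde v_i,z\rangle)e^{-\langle\tilde v_i,z\rangle},\tag{10}
$$
where
$$
\tilde b=\sum_i\tilde v_i-\bar v-z_1=\sum_i\tilde v_i\langle v_i,z_0\rangle^2=O(\eta H^2).
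$$

We have $\max_i|\tilde v_i|\to0$ and $\sum_i\tilde v_i\tilde v_i^\top\to S_v$. So (10) converges pointwise to $e^{-\langle z,S_vz\rangle/2}$. Since $|(1+a)e^{-a}|\le e^{|a|^2/2}$ for all $a\in\mathbb C$, its modulus is eventually at most $\exp\{|z|+(\|S_v\|+\theta/8)|z|^2/2\}$.

The same statements hold for $F_u$, with $z_0$ and $z_1$ exchanged. The product of the two bounds is at most $\exp\{2|z|+(1-\theta/8)|z|^2\}$, which has finite expectation. By (7) and dominated convergence,
$$
\frac{\ell\,e^{\langle z_0,z_1\rangle}}{F_v(z_0)F_u(z_1)}\to\mathbb E_z\,e^{-\langle z,S_vz\rangle/2-\langle\bar z,S_u\bar z\rangle/2}.
$$

Replacing $z$ by $\mathrm iz$ reverses both signs in the exponent. Let $G_v\sim\mathcal N(0,S_v)$ and $G_u\sim\mathcal N(0,S_u)$ be independent. The limit equals
$$
\mathbb E\,e^{\langle G_v,z\rangle+\langle G_u,\bar z\rangle}=\mathbb E\,e^{\langle G_v,G_u\rangle}>0 .
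$$
Fubini's theorem applies because $\|S_u+S_v\|<2$. This contradicts $\ell\le0$ and proves the claim.

**Concentration.** By (8), we may assume $\eta\le c_0$. Take $H^2=c_0/\eta$.

We use Bernstein's inequality for a compensated Poisson sum with jumps at most $a$ and variance at most $a'$. Its modulus exceeds $x$ with probability at most $2\exp\{-x^2/(2a'+2ax/3)\}$.

The coordinates of $b_u$ and $b_v$ have jumps at most $\eta$ and variance at most $1$. The entries of $\Sigma_u-I$ and $\Sigma_v-\Sigma$ have jumps and variance at most $\eta^2$. So with probability at least $1-Ce^{-1/(C\eta)}$, both vectors have norm at most $H$ and both matrices have norm at most $\theta/4$. Then (9) holds, and (8) completes the proof. ∎

## Appendix B. Preliminaries to the Proofs for Section 4

In this appendix and in Appendix C.1, $P=P^{(n)}$ is an arbitrary sequence from the relevant set in Theorem 3. Constants $C$ do not depend on $n$, $P$ or $\xi$. By Lemma 1, in both cases and for large $n$,
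$$
\tau\|\omega\|_\infty\le1-\varepsilon/2,\qquad n_1/m-\mathsf D\ge\varepsilon/2,\qquad\lim_n\tau n_1/m>1 .\tag{11}
$$

### B.1 The Weights

**Lemma 7.** *Run (4) for $n'\in\{n_0,n_1\}$ steps. Let $F$ be bounded and Hilbert-valued, with $a_\lambda(F)=O(\lambda^\beta)$ uniformly in $n$ and $\lambda\ge1/n$. Then:*

*(a) $\frac1{n'}\sum_t\mathbb E(W_t-g(X_t))^2\to0$ and $\mathbb E\|\hat g-g\|_2^2\to0$;*

*(b) $\sum_t\{W_tF(X_t)-F(X_t')\}=o_p(\sqrt n)$;*

*(c) $\mathbb E\min\{1,\sqrt n\,\|\int(\hat g-g)F\,dP_0\|\}\le C\sup_x\|F(x)\|+o(1)$.*

The proof separates a linear noise process, as in Bach and Moulines (2013). The remainder is handled by a regret bound of the type in Cesa-Bianchi et al. (1996).

*Proof.* Put $\lambda=1/(\gamma n')\asymp M^3/n$, $g_M=g1\{g\le M\}$ and $\iota_t=1\{g(X_t')\le M\}$. By Assumption 1(i), both $\|g-g_M\|_2$ and $P_1(g>M)$ decay faster than any power of $n$. For (a) and (b), we may therefore multiply every term involving $X_t'$ by $\iota_t$. For large $n$, the values of $g_M$ lie inside the clipping interval, at distance at least $\eta_0=\min\{b,\varepsilon/2\}$ from its ends.

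**The noise process.** Let $\zeta_1=0$ and
$$
\nu_t=(g_M+\zeta_t)(X_t)\,\delta_{X_t}-\iota_t\delta_{X_t'},\qquad\zeta_{t+1}=\zeta_t-\gamma\int k(\cdot,x)\,d\nu_t(x).
$$
For fixed $G$, the variables $\bar\nu_tG=\nu_tG-\int\zeta_tG\,dP_0$ are martingale differences. Their conditional second moments are at most $4\int(M+|\zeta_t|)^2\|G\|^2dP_0$.

Put $G_j=(I-\gamma T)^jG$. We have $\int\zeta_tG\,dP_0=-\gamma\sum_{l<t}\nu_l(TG)$ and $\gamma TG_j=G_j-G_{j+1}$. Telescoping gives
$$
\sum_{l\le t}\nu_lG=\sum_{l\le t}\bar\nu_lG_{t-l}.\tag{12}
$$

First take $G=k(\cdot,x)$, so that the left side is $-\zeta_{t+1}(x)/\gamma$. By the spectral theorem in $\mathscr H$, we have $\|G_j\|_\infty\le1$ and $\gamma\sum_j\|G_j\|_2^2\le1$.

For fixed $r\ge2$, let $Z=\sup_{t\le n',\,x}(\mathbb E|\zeta_t(x)|^r)^{1/r}$, which is finite. We use Burkholder (1973, Theorem 21.1). It bounds the $L_r$ norm of a martingale by $C_r$ times the sum of the $L_r$ norms of its conditional square function and of its largest increment. With Minkowski's inequality, it gives
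$$
Z\le C_r(\sqrt\gamma+\gamma n^{1/r})(M+Z).
$$
Thus $Z=O(M^{-1/2})$ for every large fixed $r$. By Markov's inequality, the event $\mathcal S=\{\max_t|\zeta_t(X_t)|\le\eta_0\}$ fails with probability smaller than any power of $n$.

Next take $G=F$ in (12). For $a\in[0,1]$ we have $\sum_{j<n'}(1-\gamma a)^{2j}\le2n'\lambda/(\lambda+a)$. Hence, by (3),
$$
\mathbb E\Big\|\sum_t\nu_tF\Big\|^2\le CM^2n\,a_\lambda(F)^2=o(n).\tag{13}
$$

**The remainder.** Put $d_t=W_t-(g_M+\zeta_t)(X_t)$ and $v_t=w_t-\zeta_t$. Then $v_{t+1}=v_t-\gamma d_tk(\cdot,X_t)$.

On $\mathcal S$, clipping leaves $(g_M+\zeta_t)(X_t)$ unchanged. Clipping is monotone and 1-Lipschitz, so $d_t^2\le d_t\,(v_t-g_M)(X_t)$. For $U\in\mathscr H$ and $\gamma\le1/2$, expanding the square gives
$$
\|v_{t+1}-U\|_{\mathscr H}^2\le\|v_t-U\|_{\mathscr H}^2-\gamma d_t^2+2\gamma(g_M-U)(X_t)^2 .
$$

Let $U_G$ attain the minimum in $a_\lambda(G)$, and put
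$$
\mathcal J(G)=\gamma^{-1}\|U_G\|^2+\sum_t\|(G-U_G)(X_t)\|^2 .
$$
Then $\mathbb E\mathcal J(G)=n'a_\lambda(G)^2$. Summing the previous inequality with $U=U_{g_M}$ gives, on $\mathcal S$,
$$
\gamma^{-1}\|v_{n'+1}\|_{\mathscr H}^2+\sum_td_t^2\le4\mathcal J(g_M).\tag{14}
$$
Since $W_t-g_M(X_t)=d_t+\zeta_t(X_t)$, this proves the first part of (a). The second part follows from Jensen's inequality, because $w_t$ is independent of $X_t$.

For (b), write
$$
\sum_td_tF(X_t)=\sum_td_t(F-U_F)(X_t)-\gamma^{-1}\langle v_{n'+1},U_F\rangle_{\mathscr H}.
$$
By Cauchy–Schwarz and (14), its norm on $\mathcal S$ is at most
$$
2\{\mathcal J(g_M)\mathcal J(F)\}^{1/2}=O_p(n\lambda^{\alpha+\beta})=o_p(\sqrt n).
$$
The sum in (b) equals $\sum_t\nu_tF+\sum_td_tF(X_t)$, so (13) completes (b).

Finally, the sum in (b) differs from $n'\int(\hat g-g)F\,dP_0$ by a martingale. By (a), the second moment of this martingale is at most $Cn\sup_x\|F(x)\|^2$. This proves (c). ∎

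### B.2 The Signed Step

Put
$$
\tilde q=\int\hat g(x)p(\cdot|x)\,dP_0(x),\qquad\rho(dy)=\tau n_1L\tilde q(y)\,dy,\qquad\Lambda=\mathop{*}_{i\le N}\operatorname{Ber}(\sigma_i).
$$
Let $\bar\Lambda$ be the conditional law of $\Pi$ given the data and $N$.

**Lemma 8.** *Let $\hat g$ be a deterministic sequence of functions with values in the clipping interval and $\|\hat g-g\|_2\to0$. Then $\|L\tilde q-q\|_\infty\to0$ and $\mathbb E\|\Lambda-\bar\Lambda\|\to0$.*

*Proof.* We have $|\tilde q-q|\le R\|\hat g-g\|_2$. In the rough case $\Lambda=\bar\Lambda$, and there is nothing more to prove.

In the smooth case, the standard properties of local polynomial projections are
$$
\sup_{y}\|L(y,\cdot)\|\le C,\qquad\|Lf-f\|_\infty\le CJ^{-s/d}\|f\|_{C^s}.\tag{15}
$$
They give the first claim. In particular, the density of $\rho$ lies between two constant multiples of $n$.

Fix a fine cube $E$. Consider the polynomials on $E$ of degree less than $s$, divided by the density of $\rho$. Let $u$ list an orthonormal basis of this space in $L_2(\rho|_E)$. Its dimension depends only on $s$ and $d$. Equivalence of norms on polynomials gives $|u|\le C\sqrt{J/n}$.

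For $Y_i\in E$, we have $\sigma_i=\langle v_i,u\rangle\rho|_E$ with $v_i=\int u\,d\sigma_i$. Thus $|v_i|\le CM\sqrt{J/n}\le CM^{-1/2}$. These measures have expected sum $\rho|_E$.

For $f=\langle a,u\rangle$, the first inequality in (11) gives, for large $n$ and uniformly in $E$,
$$
\begin{aligned}
\mathbb E\sum_{i:Y_i\in E}\langle a,v_i\rangle^2&=n_1\tau^2\int_E(Lf)(y)^2\int\hat g(x)^2p(y|x)\,dP_0(x)\,dy\\
&\le n_1\tau^2(\|\omega\|_\infty+o(1))\,\sup_Eq\int_Ef^2\,dy\\
&\le(1-\varepsilon/4)\int_Ef^2d\rho=(1-\varepsilon/4)|a|^2 .
\end{aligned}
$$
Theorem 2 now gives $\mathbb E\|\Lambda_E^-\|\le Ce^{-\sqrt M/C}$.

The measure $\Lambda_E$ has mass one, so its distance from its normalized positive part is $2\|\Lambda_E^-\|$. The $\Lambda_E$ are independent because $N$ is Poisson. Expanding the product over the fine cubes gives
$$
\mathbb E\|\Lambda-\bar\Lambda\|\le(1+Ce^{-\sqrt M/C})^J-1\to0 .\qquad∎
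$$

## Appendix C. Proofs for Sections 4 and 5

### C.1 Proof of Theorem 3

We show that $\limsup_n\operatorname{err}(P^{(n)})\le C\xi$ for each fixed $\xi$. The sequence $P^{(n)}$ is arbitrary, so the same bound then holds for the supremum over $P$. A diagonal choice of $\xi_n$ proves the theorem.

Terms written $o(1)$ or $O(\cdot)$ may depend on $\xi$. Since $\mathbb P(n_0+N>n)\to0$, we may treat the data sequence as infinite.

**Step 1: the pilot.** By Lemma 7(a) and the law of large numbers, $\|\hat g-g\|_2=o_p(1)$. Likewise, on each cube of $\mathcal E_1$, the value $\hat\omega$ is within $o_p(1)$ of the $Q$-average of $\omega$.

So $|\hat\omega-\omega|\le2\Delta$ with probability tending to one. In that case $K\le Ch^{-d}/\Delta$, and $\omega$ oscillates by at most $5\Delta$ on each cell. Consequently,
$$
\sum_{j\le K}(\operatorname{osc}_{B_j}\omega)^2\le C\xi^2,\qquad\sup_x\max_{E\in\mathcal E_0}\operatorname{osc}_E\frac{p(\cdot|x)}{q}\le C\xi .\tag{16}
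$$

For bounded responses, the empirical and population ridge solutions differ by $O_p(n^{-1/2}\lambda^{-1})$ in $\mathscr H$, uniformly over distributions (Smale and Zhou, 2007, Theorem 1). The population solution is within $a_\lambda(\mu_{\mathbf b})$ of $\mu_{\mathbf b}$ in $L_2(P_0)$. Only finitely many partitions can occur, so $\|\hat\mu-\mu_{\mathbf b}\|_2=o_p(1)$.

In Steps 2 to 5, we condition on a sequence of pilots for which (16) holds and both estimation errors tend to zero. Passing to subsequences, we take the partition to be fixed. The probabilities $Q(B_j)$ are bounded away from zero.

**Step 2: the counts.** Let $\mathbf q$ and $\Sigma_Q$ be the mean and covariance of $\mathbf b$ under $Q$. Put
$$
f=\Sigma_Q^{-1/2}(\mathbf b-\mathbf q),\qquad\varphi_i=g(X_i)\{f(Y_i)-\mu_f(X_i)\}+\mu_f(X_i'),\qquad S=n_1^{-1/2}\sum_{i\le N}\varphi_i .
$$
The coordinates of $f$ are centered and orthonormal in $L_2(Q)$. Therefore $\operatorname{Cov}(\varphi_1)\preceq\mathsf D\,I$. Bessel's inequality gives
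$$
|f|^2\le1/Q(B_j)\ \text{ on }B_j,\qquad|\mu_f(x)|\le R .\tag{17}
$$

Apply Lemma 7(b) to $F=\mu_{\mathbf b}$. In the sum $\sum_tW_t\{\mathbf b(Y_t)-\mu_{\mathbf b}(X_t)\}$, replace $W_t$ by $g(X_t)$. The weights do not depend on the outcomes, so by Lemma 7(a) this costs $o_p(\sqrt n)$. Since $N-n_1=O_p(\sqrt n)$, we obtain
$$
\sqrt{n_1}\,\Sigma_Q^{-1/2}(\hat{\mathbf q}-\mathbf q)=S+o_p(1).
$$
Also, $\Sigma_Q^{-1/2}\hat V\Sigma_Q^{-1/2}=\operatorname{Cov}(\varphi_1)+o_p(1)$. This follows from Step 1, because $\hat\mu$ is bounded and $g$ has a bounded fourth moment.

Put $U=(\sqrt{n_1}/m)\,\Sigma_Q^{-1/2}(G-m\mathbf q)$. Given the data, $N$ and $\Pi$, this vector is Gaussian with mean $S+o_p(1)$ and covariance $\Omega+o_p(1)$. By (11),
$$
\Omega=(n_1/m)I-\operatorname{Cov}(\varphi_1)\succeq(\varepsilon/2)I .
$$
At a cost of $o(1)$ in total variation, we may therefore take $U=S+Z$, with $Z\sim\mathcal N(0,\Omega)$ independent of everything else.

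The central limit theorem applies to $S$. Convolution with a nondegenerate Gaussian turns weak convergence into convergence in total variation. Hence the law of $G$ is within $o(1)$ of $\mathcal N(m\mathbf q,m\Sigma_Q)$. By the local de Moivre–Laplace theorem, the law of $(m_j)$ is within $o(1)$ of the multinomial law with parameters $m$ and $(Q(B_j))$.

**Step 3: the joint law of $\Pi$ and $U$.** Fix $t\in\mathbb R^{K-1}$. By (2) and Lemma 8,
$$
\big\|\mathbb E[e^{\mathrm i\langle t,S\rangle};\Pi\in\cdot\,]-\mathbb E[e^{\mathrm i\langle t,S\rangle}]\operatorname{Poi}(\rho_t)\big\|\to0,\qquad\rho_t=n_1\mathbb E[e^{\mathrm i\langle t,\varphi_1\rangle/\sqrt{n_1}}\sigma_1].\tag{18}
$$
Taking $t=0$ shows that the law of $\Pi$ is within $o(1)$ of $\operatorname{Poi}(\rho)$.

Define
$$
\Gamma(y)=\int\hat g(x)g(x)\{f(y)-\mu_f(x)\}p(y|x)\,dP_0(x),\qquad\psi=\frac{L\Gamma}{\sqrt{n_1}\,L\tilde q}.
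$$
Expand the exponential in $\rho_t$. The term $\mu_f(X_1')$ is centered and independent of $\sigma_1$. The quadratic remainder is controlled by $\int|\hat g|(1+g)^2dP_0=O(1)$. Thus, uniformly on $\mathcal Y$,
$$
d\rho_t/d\rho=1+\mathrm i\langle t,\psi\rangle+O(1/n),\qquad|\psi|=O(n^{-1/2}).
$$

Write $\Pi^\circ\psi=\sum_{y\in\Pi}\psi(y)-\int\psi\,d\rho$. Expanding the logarithm in (1) gives
$$
\frac{d\operatorname{Poi}(\rho_t)}{d\operatorname{Poi}(\rho)}(\Pi)=\exp\Big\{\mathrm i\langle t,\Pi^\circ\psi\rangle+\tfrac12\int\langle t,\psi\rangle^2d\rho+o_p(1)\Big\}.
$$
Put $S'=S-\Pi^\circ\psi$. By (18), the conditional characteristic function of $S'$ given $\Pi$ is within $o_p(1)$ of a deterministic number. It is bounded, so
$$
\mathbb E\big|\mathbb E[e^{\mathrm i\langle t,S'\rangle}\mid\Pi]-\mathbb Ee^{\mathrm i\langle t,S'\rangle}\big|\to0 .
$$

Multiply by $e^{-\varepsilon|t|^2/4}$ and integrate over $t$. By Fourier inversion and dominated convergence, the expected uniform distance between the conditional and unconditional densities of $S'+Z$ tends to zero. The sequence $S'+Z$ is tight, so the expected total variation distance also tends to zero.

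Hence the law of $(\Pi,U)$ is within $o(1)$ of the law of
$$
(\Pi_*,\ \Pi_*^\circ\psi+S_*+Z).\tag{19}
$$
Here $\Pi_*\sim\operatorname{Poi}(\rho)$, the vector $S_*$ is a copy of $S'$, and $\Pi_*,S_*,Z$ are independent.

**Step 4: only the cell counts matter.** For large $n$, the operator $L$ commutes with multiplication by $f$, because the fine cubes refine the cells. By (15), or trivially in the rough case,
$$
\sqrt{n_1}\,\psi(y)=\omega(y)f(y)-\int g(x)^2\mu_f(x)\frac{p(y|x)}{q(y)}\,dP_0(x)+o(1)
$$
uniformly in $y$.

Let $\psi_0$ be constant on each cell and agree with $\psi$ at one point of that cell. By (16) and (17),
$$
\int|\psi-\psi_0|^2d\rho\le C\sum_j(\operatorname{osc}_{B_j}\omega)^2+C\xi^2+o(1)\le C\xi^2+o(1).
$$
Replace $\psi$ by $\psi_0$ in (19). Given $\Pi_*$ and $S_*$, this shifts a Gaussian with covariance $\Omega$. The cost in total variation is at most
$$
\tfrac12\,\mathbb E\big|\Omega^{-1/2}\Pi_*^\circ(\psi-\psi_0)\big|\le C\xi+o(1).
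$$

**Step 5: the output.** After this replacement, $U$ depends on $\Pi_*$ only through its cell counts. Given these counts and $U$, the points in $B_j$ are therefore i.i.d. from $\rho(\cdot\mid B_j)$, independently across cells.

By Step 2, the law of $(m_j)$ is within $C\xi+o(1)$ of the multinomial law. By the last part of (11), every cell contains enough points, except with probability $C\xi+o(1)$. So the law of the output is within $C\xi+o(1)$ of $Q_*^{\otimes m}$, where
$$
Q_*=\sum_jQ(B_j)\,\rho(\cdot\mid B_j).
$$

**Step 6: averaging over the pilot.** Put $\varrho=L\tilde q/q$, which tends to $1$ uniformly. The density $dQ_*/dQ$ is $\varrho$ divided by its $Q$-average on each cell.

Let $A_0$ be conditional expectation under $Q$ given the deterministic grid $\mathcal E_0$. The cells refine this grid, so
$$
\operatorname{TV}(Q_*^{\otimes m},Q^{\otimes m})\le\sqrt{m\,\chi^2(Q_*\|Q)}\le2\sqrt m\,\|(I-A_0)\varrho\|_{L_2(Q)} .
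$$
With $F(x)=(I-A_0)\{Lp(\cdot|x)/q\}\in L_2(Q)$,
$$
(I-A_0)\varrho=(I-A_0)\frac{Lq-q}{q}+\int(\hat g-g)F\,dP_0 .
$$
The first term is zero in the rough case. In the smooth case it is $o(n^{-1/2})$, by (3) and (15).

The function $F$ is deterministic and is a bounded linear image of $\mathbf p$. By (15) and (16), it satisfies $\sup_x\|F(x)\|\le C\xi+o(1)$. Lemma 7(c) therefore bounds the expected total variation distance by $C\xi+o(1)$. Together with Step 5, this completes the proof. ∎

### C.2 Proof of Theorem 4

Let $\Phi$ be the standard normal distribution function. Since $\alpha,\beta<1/2$ and $P$ is interior, perturbations of size $O(n^{-1/2})$ in $L_2$ preserve Assumption 1(iii) for large $n$.

**Part (a).** This is the usual information argument. By density, there is a smooth $f$ with $\int f\,dQ=0$, $\operatorname{Var}_Qf=1$ and $cV(f)>1$. For a constant $A$, define
$$
p'=p\,\{1+n^{-1/2}(g\wedge A)(f-\mu_f)\},\qquad g'=g\,(1+n^{-1/2}\mu_f).
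$$
Then $P'\in\mathcal U_n(P)$ for large $n$. With $v(x)=\operatorname{Var}(f(Y)\mid X=x)$, put
$$
I_A=\int(g\wedge A)^2v\,dP_0+\operatorname{Var}_{P_1}(\mu_f),\qquad\Delta_A=\int g\,(g\wedge A)\,v\,dP_0+\operatorname{Var}_{P_1}(\mu_f).
$$

The scores are bounded, so the log likelihood ratio of the data converges under $P$ to $\mathcal N(-I_A/2,I_A)$. The total variation distance between the two data laws therefore tends to $2\Phi(\sqrt{I_A}/2)-1$. No sampler can increase this distance.

On the other hand, $\int f\,dQ'=\Delta_A/\sqrt n+O(1/n)$. The central limit theorem for the sample mean of $f$ gives
$$
\liminf_n\operatorname{TV}(Q^{\otimes m},Q'^{\otimes m})\ge2\Phi(\sqrt c\,\Delta_A/2)-1 .
$$
As $A\to\infty$, both $I_A$ and $\Delta_A$ tend to $V(f)$. Hence $c\Delta_A^2>I_A$ for some $A$. The triangle inequality now bounds $\operatorname{err}(P)+\operatorname{err}(P')$ away from zero.

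**Part (b).** Choose $u$ with $|u|\le1$ and
$$
c\int u\,dP_1>\int|u|\,dP_0 .\tag{20}
$$
The indicator of $\{g>1/c\}$ is one such function.

Fix a small $\theta>0$ and a large $A\ge1$. Let $\chi$ be smooth and supported inside the unit cube, with $|\chi|\le1$, $\int\chi=0$ and $\int\chi^2\ge1-\theta$. Divide $\mathcal Y$ into $J=\lceil(An)^{1/d}\rceil^d$ equal cubes $E$, and let $\chi_E$ be $\chi$ rescaled to $E$. For signs $e=(e_E)$, put
$$
\chi_e=\sum_Ee_E\chi_E,\qquad p_e(y|x)=p(y|x)+a\,n^{-1/2}u(x)\chi_e(y).
$$
Keep $P_0$ and $P_1$ unchanged. Since $s\le d/2$, the perturbation has $C^s$ norm at most $C_\chi a\sqrt A$. For a small fixed $a>0$ and large $n$, all these models belong to $\mathcal U_n(P)$.

Suppose that some samplers have uniformly vanishing error along a subsequence. Draw the signs uniformly at random, and consider $\Xi=\sum_{j\le m}\chi_e(\tilde Y_j)$. Below, $C$ does not depend on $\theta$, $A$ or $a$.

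*A lower bound on $\mathbb P(\Xi>0)$.* Under the counterfactual law $Q_e$, the variable $\chi_e(Y)$ has mean
$$
\int\chi_eq\,dy+a\,n^{-1/2}\int u\,dP_1\int\chi^2 .
$$
Its variance is at most one and is bounded away from zero. By continuity of $q$, we have $\int\chi_Eq=o(1/J)$ uniformly in $E$. The first term is therefore $o_p(n^{-1/2})$ over the random signs. The Berry–Esseen theorem and the vanishing error give
$$
\mathbb P(\Xi>0)\ge\Phi\Big(a\sqrt c\,(1-\theta)\int u\,dP_1\Big)-o(1).\tag{21}
$$

*An upper bound.* The likelihood factorizes over the cubes, and the sampler sees only the data. So the signs are independent given the data and the output. Put
$$
w_E=\sum_{i:Y_i\in E}\frac{|u(X_i)|}{p(Y_i|X_i)} .
$$
The conditional mean of $e_E$ is $\tanh\sum_{i:Y_i\in E}\operatorname{artanh}x_i$, where $x_i=a\,n^{-1/2}u(X_i)\chi_E(Y_i)/p(Y_i|X_i)$. By subadditivity of $\tanh$ on $[0,\infty)$, its modulus is at most $a\,n^{-1/2}w_E$.

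Let $N_E$ count the output points in $E$. With probability tending to one,
$$
\sum_Ew_E=n\int|u|\,dP_0+o(n),\qquad\sum_Ew_E^2\le Cn,\qquad\max_E(w_E+N_E)\le C\log n,
$$
$$
\sum_EN_E(N_E-1)\le Cn/A,\qquad\sum_j\chi_e(\tilde Y_j)^2\ge m(1-2R\theta).
$$
For i.i.d. points with density at most $R$, these follow from binomial tail bounds and Chebyshev's inequality. In particular, the number of pairs sharing a cube has mean at most $Cn/A$ and variance $O(n)$. The bounds transfer to the output because the error vanishes.

Now write $\Xi=\sum_Ee_Et_E$, where $t_E=\sum_j\chi_E(\tilde Y_j)$ and $|t_E|\le1+(N_E-1)_+$. By Cauchy–Schwarz, the conditional mean of $\Xi$ is at most
$$
a\sqrt n\,\Big(\int|u|\,dP_0+CA^{-1/2}+o(1)\Big).
$$
Its conditional variance is $(1-o(1))\sum_Et_E^2$, and
$$
\sum_Et_E^2\ge\sum_j\chi_e(\tilde Y_j)^2-\sum_EN_E(N_E-1)\ge m(1-2R\theta)-Cn/A .
$$
Each summand of $\Xi$ is $O(\log n)$. The Berry–Esseen theorem, applied conditionally, gives
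$$
\mathbb P(\Xi>0)\le\Phi\bigg(\frac{a\,(\int|u|\,dP_0+CA^{-1/2})}{\sqrt{c(1-2R\theta)-C/A}}\bigg)+o(1).\tag{22}
$$
For small $\theta$ and large $A$, the bounds (21) and (22) contradict (20), whatever the value of $a$. ∎

### C.3 Proofs of Corollaries 5 and 6

Normalize $f$ by $\int f\,dy=0$ and $\int f^2dy=1$. Then $\operatorname{Var}_Qf\ge1/R$. On $\mathcal U_n(P)$, both $V(f)$ and $\operatorname{Var}_Qf$ change by $o(1)$, uniformly in $f$. Hence $\mathsf D(P')\to\mathsf D(P)$ uniformly. The upper and lower bounds on $g$ change by factors $1+o(1)$. Corollary 5 now follows from Theorems 3 and 4.

For Corollary 6, choose $\varepsilon$ with $c\|\omega\|_\infty\le1-\varepsilon$. Run Step 2 of Algorithm 1 with $\hat g=g\wedge M$, and return $m$ points of $\Pi$ chosen at random without replacement. The proof of Lemma 8 uses only Assumption 1(i), (ii) and the first inequality in (11). By that lemma and (2), the law of $\Pi$ is within $o(1)$ of $\operatorname{Poi}(\rho)$.

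The moment bounds, (3) and (15) give $\|L\tilde q-q\|_\infty=o(n^{-1/2})$. So $\operatorname{Poi}(\rho)$ is within $o(1)$ of $\operatorname{Poi}(\tau n_1Q)$. Given their number, the points of this last process are i.i.d. from $Q$, and there are at least $m$ of them with probability tending to one. ∎
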